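\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algpseudocode,float}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\one}{\mathbf 1}

\title{Rare Closures and Shared Prices in a Commons:\\ An Asymptotically Sharp Law for Feasible Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared price on depletion need not protect a commons: when no single harvester can save the stock, collapse can be a Nash equilibrium at every price. Lagrangian guarantees for general-sum games exclude this case through a unilateral Slater condition, which fails in the Gordon--Schaefer fishery. We show that arbitrarily rare enforcement can replace the condition. Suppose that $n\geq2$ agents have arbitrary rewards in $[0,R]$, depletion lies in $[0,1]$, and a known joint policy, such as abstention, meets the budget with margin $\sigma$. A regulator sends private signals and, with probability at most $\rho$, imposes that policy on some agents. We construct a game-independent signal distribution under which \emph{every} Nash equilibrium meets the expected-depletion budget once the price passes a threshold. For $\sigma<1/2$ and $\rho\to0$, the optimal worst-case threshold is
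\[
(1+O(\rho))\,\frac{(n-1)^2}{n}\,\frac{R}{\rho\sigma}.
\]
The matching lower bound is a finite game in which no signal distribution with this enforcement rate admits even one feasible equilibrium at a lower price. In the regulated game, the construction gives average feasibility with any Nash oracle, an exact constrained Nash equilibrium for finite policy classes, and vanishing expected budget excess for arbitrary learners that each add a two-armed bandit. In the fishery with open-loop policies, a price independent of $\rho$ suffices.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A price changes an agent's behavior only if the agent can change what is priced. In a commons this often fails. Once the other harvesters are exhausting the stock, restraint by one of them gives up catch and preserves almost nothing. Raising the price of depletion then makes everyone poorer without giving anyone a reason to stop. We ask how much must be added to a shared price so that self-interested agents have no unsafe equilibrium left.

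The question comes from \citet{tupayachi2026}, who regulate a regenerative fishery by solving a sequence of priced, unconstrained problems. For a team, they prove that one strictly feasible joint policy keeps prices bounded and secures the depletion budget. For individual rewards, their price control needs a \emph{unilateral} Slater condition: an agent must be able to meet the budget alone, whatever the others do. They show that this condition fails in their fishery. They also give a jointly feasible game in which an exact Nash oracle can return an unsafe profile at every price. The self-interested commons is thus left without a feasibility guarantee.

We add one instrument, a \emph{closure lottery}. Before an episode, each agent privately receives a nonnegative integer. An agent that receives zero is closed and must follow its part of a known safe joint policy. Positive integers carry no obligation and change no payoff. The probability that anyone is closed is at most $\rho$, which may be arbitrarily small. In all other episodes, the regulator needs to observe only aggregate depletion.

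Our main result determines the tradeoff between price and enforcement. Let rewards lie in $[0,R]$ and depletion in $[0,1]$, and let the safe policy have margin $\sigma$. For any price above $(1+\frac{(n-1)^2}{n\rho})R/\sigma$, a lottery that does not depend on the game makes every Nash equilibrium feasible in expectation. No convexity, monotonicity, or potential structure is required. Conversely, suppose $\sigma\leq(1-\rho)/2$ and the price is below $(1-\rho)^2\frac{(n-1)^2}{n\rho}R/\sigma$. Then some finite game has no feasible equilibrium under any such lottery. The two bounds have the same leading constant. In the worst case, a regulator who knows the game and selects the equilibrium needs asymptotically the same price as one who can do neither.

The upper bound uses one deviation per agent: act as though the signal were smaller by one. It therefore extends from equilibria to learning. We obtain the missing price control for Nash oracles in the regulated game, and an oracle-free guarantee from realized episode returns. We also identify a class of monotone commons, including the fishery with open-loop effort, in which closures can become arbitrarily rare at a fixed price.

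\subsection{Related work and position}\label{sec:related}

Unilateral feasibility assumptions are standard in constrained games. They underlie the existence theorem of \citet{altman2000} and the Lagrangian method of \citet{das2025}. The complexity results of \citet{bernasconi2025} assume that every player always has a safe deviation. Other approaches require a jointly convex feasible set~\citep{rosen1965} or study playerwise constraint qualifications~\citep{jordan2025}. We assume joint strict feasibility and pay for the weaker assumption with rare closures.

Charging every agent for an aggregate outcome goes back to \citet{holmstrom1982} and \citet{segerson1988}. A reciprocal relation between penalty and enforcement probability recalls \citet{becker1968}, whose offender fears being caught. Here an agent with a positive signal knows that its own action is unrestricted. It responds to the possibility that others are restrained.

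That rare types can eliminate equilibria through higher-order beliefs is due to \citet{rubinstein1989} and \citet{carlsson1993}. Our lotteries are elaborations with committed types in the sense of \citet{kajii1997}. For potential games, \citet{ui2001} shows that \emph{some} equilibrium of such an elaboration stays near a unique potential maximizer. \citet{frankel2003}, \citet{oyama2020}, and \citet{morris2024} control all equilibria under strategic complementarities. A priced commons with arbitrary rewards has neither a potential nor complementarities.

Two proof ideas are borrowed. Translating an entire strategy profile appears in \citet{frankel2003} and in the analysis of spatially coupled codes~\citep{yedla2014}, in both cases for monotone profiles and a potential. Summing deviations to adjacent signals, with a dual argument on adjacent actions, is the method of \citet{brooks2024}. Our contribution concerns the term that conflicting rewards leave in this sum. We bound it by a perimeter of the signal distribution, choose the distribution to make it small, and construct a game that attains the bound asymptotically. We know of no earlier feasibility guarantee for all equilibria of arbitrary priced games under joint feasibility and rare enforcement, or of an earlier determination of the price it requires.

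\section{A Commons with Closures and Its Solution Concepts}\label{sec:formulation}

There are $n\geq2$ agents and episodes that reset. Agent $i$ has a policy class $\mathcal P_i$, which can be any set. A profile $\bpi\in\prod_i\mathcal P_i$ gives expected episodic rewards $J_i(\bpi)\in[0,R]$, where $R>0$, and expected depletion $C(\bpi)\in[0,1]$. The budget is $\varepsilon\in(0,1)$. The regulator knows a profile $\bpi^\dagger$ with
\begin{equation}\label{eq:slater}
C(\bpi^\dagger)\leq\varepsilon-\sigma,\qquad\sigma>0.
\end{equation}
We call this a \emph{commons with parameters $(n,R,\sigma)$}. We write $\Delta(\mathcal P_i)$ for the finitely supported distributions on $\mathcal P_i$ and extend $J_i$ and $C$ multilinearly.

The leading example is the Gordon--Schaefer fishery of \citet{tupayachi2026}. The stock starts at $B_0=K$. Given efforts $e_{i,t}\in[0,1]$, catchability $q>0$, and growth rate $r\in[0,1]$, it evolves as
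\begin{equation}\label{eq:stock}
B'_t=\Big[1-q\sum_ie_{i,t}\Big]_+B_t,\qquad B_{t+1}=B'_t+rB'_t(1-B'_t/K).
\end{equation}
Rewards are discounted catches over $H$ steps, and $C=\E[1-B_H/K]$. Joint abstention satisfies~\eqref{eq:slater} with $\sigma=\varepsilon$.

\begin{definition}[Closure lottery and regulated game]
A closure lottery is a finitely supported distribution $P$ of signal vectors $z\in\{0,1,2,\ldots\}^n$. Its closure rate is $\Pr(\min_iz_i=0)$. A plan for agent $i$ is a map $x_i$ from signals to $\Delta(\mathcal P_i)$ with $x_i(0)=\pi_i^\dagger$. For a plan profile $\bx$, write $\bx(z)=(x_1(z_1),\ldots,x_n(z_n))$ and
\[
J_i^P(\bx)=\E J_i(\bx(z)),\qquad C^P(\bx)=\E C(\bx(z)),\qquad
\mathcal L_i(\bx,\lambda)=J_i^P(\bx)-\lambda[C^P(\bx)-\varepsilon].
\]
The profile is feasible if $C^P(\bx)\leq\varepsilon$. It is $\delta$-Nash at price $\lambda\geq0$ if no agent $i$ can raise $\mathcal L_i$ by more than $\delta$ by changing its plan. It is Nash if this holds with $\delta=0$.
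\end{definition}

\begin{definition}[Critical price]
The critical price $\lambda^\star(n,R,\sigma,\rho)$ is the infimum of the numbers $\Lambda\geq0$ with the following property. There is one lottery with closure rate at most $\rho$ under which, in every commons with parameters $(n,R,\sigma)$, every Nash profile at every price $\lambda\geq\Lambda$ is feasible.
\end{definition}

It is not evident that $\lambda^\star$ is finite, because simple closures do not work. Consider two agents with zero rewards and actions $\{0,1\}$. Let $C(0,0)=0$, $C(1,1)=1/2$, $C=1$ otherwise, and $\varepsilon=1/4$. Suppose that $\rho\leq1/3$ and that signals are either public or reveal only whether the recipient is closed. An open agent then assigns probability $p\leq1/3$ to the other being closed. If open agents play $1$, this action has expected cost $(1+p)/2$, while action $0$ has expected cost $1-p$. Playing $1$ is therefore an equilibrium at every price, and its depletion is at least $1/3$. The lottery must also create uncertainty about what the other open agents believe.

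\section{Closure Lotteries and Guarantees}\label{sec:method}

Fix a closure rate $\rho\in(0,1)$ and an accuracy $\zeta\in(0,1)$. Set
\begin{equation}\label{eq:parameters}
N=\Big\lceil\frac4\zeta\Big\rceil,\quad
m=\Big\lceil\frac{n^2N^2}{\rho}\Big\rceil,\quad
s=Nm,\quad
w=\frac{(1+\zeta)(n-1)s}{n\rho},\quad
L=\lceil w\ln(N+1)\rceil.
\end{equation}
The lottery $P_{\rho,\zeta}$ uses three independent draws. A common level $\tau\in\{1,\ldots,L\}$ has $\Pr(\tau=j)$ proportional to $(1-1/w)^j$. An offset $\xi$ is uniform on
\[
Z=\{\xi\in\{0,\ldots,s\}^n:\min_i\xi_i=0\}.
\]
A smaller perturbation $u$ is uniform on $\{0,\ldots,m-1\}^n$. Agent $i$ receives
\begin{equation}\label{eq:lottery}
z_i=[\tau-\xi_i-u_i]_+.
\end{equation}
The lottery depends only on $(n,\rho,\zeta)$. Since $w=O(n^2\rho^{-2}\zeta^{-3})$, a signal has $O(\log(n/(\rho\zeta)))$ bits.

The \emph{back-off} of a plan $x_i$ is the plan $(Sx_i)(z_i)=x_i([z_i-1]_+)$. Its gain is
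\[
\Gamma_i(\bx,\lambda)=\mathcal L_i((Sx_i,\bx_{-i}),\lambda)-\mathcal L_i(\bx,\lambda).
\]
Throughout, we write
\[
A=(1+\zeta)\Big(1+\frac{(n-1)^2}{n\rho}\Big).
\]

\begin{proposition}[Back-off certificate]\label{prop:certificate}
The lottery $P=P_{\rho,\zeta}$ has closure rate at most $\rho$. In every commons, every plan profile $\bx$ and price $\lambda\geq0$ satisfy
\begin{equation}\label{eq:certificate}
\lambda\big[C^P(\bx)-C(\bpi^\dagger)-\zeta\big]\leq AR+w\sum_{i=1}^n\Gamma_i(\bx,\lambda).
\end{equation}
\end{proposition}
\noindent Appendix~\ref{app:certificate} gives the proof.

The level $\tau$ is nearly memoryless. If all agents back off together, the distribution of play barely changes, except that a fraction $1/w$ of episodes is replaced by $\bpi^\dagger$. The perturbation $u$ makes this joint saving nearly equal to the sum of the unilateral savings. Hence, whenever depletion is well above $C(\bpi^\dagger)$, some agent can reduce it alone. That agent may lose reward by doing so, but only to the extent that lowering its signal changes the joint distribution of signals. The set $Z$ balances this change against the closure rate.

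\begin{theorem}[Price--closure law]\label{thm:law}
Let $n\geq2$, $R>0$, and $\rho,\sigma\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $0<\zeta<\sigma$ and $\delta\geq0$. Under $P_{\rho,\zeta}$, in every commons with parameters $(n,R,\sigma)$, every $\delta$-Nash profile at a price
\[
\lambda\geq\Lambda_\delta:=\frac{AR+nw\delta}{\sigma-\zeta}
\]
is feasible.
\item[(b)] Let $\sigma\leq(1-\rho)/2$ and
\[
0\leq\Lambda<\lambda_-:=(1-\rho)^2\,\frac{(n-1)^2}{n}\,\frac{R}{\rho\sigma}.
\]
There is a commons with parameters $(n,R,\sigma)$ and finite policy classes in which, under every lottery with closure rate at most $\rho$ and at every price in $[0,\Lambda]$, every Nash profile is infeasible.
\end{enumerate}
Consequently, for $\sigma\leq(1-\rho)/2$,
\begin{equation}\label{eq:law}
(1-\rho)^2\,\frac{(n-1)^2}{n\rho}\;\leq\;\frac{\sigma}{R}\,\lambda^\star(n,R,\sigma,\rho)\;\leq\;1+\frac{(n-1)^2}{n\rho}.
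\end{equation}
\end{theorem}
\noindent Appendix~\ref{app:law} gives the proof.

The two sides of~\eqref{eq:law} differ by a factor of at most $(1+2\rho)/(1-\rho)^2$, uniformly in $n$. For two agents, $\rho=0.01$, and $\sigma\leq0.49$, the critical price lies between $49R/\sigma$ and $51R/\sigma$. For comparison, $R/\sigma$ suffices for a team optimum or under the unilateral Slater condition~\citep{tupayachi2026}.

The game in part (b) is a race over timing. Agents choose harvest dates on a circle. Depletion is low when their dates coincide, but each agent gains by moving ahead of the rest. Moving all dates together leaves depletion unchanged, so the price cancels from the sum of the agents' incentives to advance. It matters only when a closed agent cannot move, which explains why price and closure rate enter as a product. The proof also applies to correlated equilibria and allows closed agents to be assigned any actions.

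Theorem~\ref{thm:law} supplies the price control needed by Lagrangian methods.

\begin{proposition}[Nash oracles and constrained equilibrium]\label{prop:oracle}
Use $P=P_{\rho,\zeta}$ with $0<\zeta<\sigma$.
\begin{enumerate}
\item[(a)] Let $\eta>0$ and $\lambda_0=0$. Let $\bx^k$ be any $\delta$-Nash profile at price $\lambda_k$, and set $\lambda_{k+1}=[\lambda_k+\eta(C^P(\bx^k)-\varepsilon)]_+$. Then $\lambda_k\leq\Lambda_\delta+\eta$ for all $k$, and
\[
\frac1M\sum_{k<M}C^P(\bx^k)\leq\varepsilon+\frac{\Lambda_\delta+\eta}{\eta M}\qquad\text{for every }M\geq1.
\]
\item[(b)] Add a player who chooses $\lambda\in[0,\Lambda_0]$ to maximize $\lambda[C^P(\bx)-\varepsilon]$. In every Nash equilibrium $(\bx,\lambda)$ of this unconstrained game, $\bx$ is feasible and no agent $i$ can increase $J_i^P$ by a feasible change of plan. Such an equilibrium exists if the policy classes are finite.
\end{enumerate}
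\end{proposition}
\noindent Appendix~\ref{app:oracle} gives the proof.

Part (a) holds however the oracle selects among equilibria. It does not bound the price-dispersion term in the Nash certificate of \citet{tupayachi2026}. Part (b), which uses the price player of \citet{arrow1954}, avoids that term. Repeating its single profile meets their average-epoch constrained Nash criterion in the regulated game with both tolerances zero.

A Nash oracle is a strong requirement, and~\eqref{eq:certificate} needs only that back-off be unprofitable on average. An agent can ensure this without changing its learning algorithm. In Algorithm~\ref{alg:learning}, an arbitrary learner proposes a plan, and a two-armed bandit decides how far to back off from it. The construction combines Exp3~\citep{auer2002} with the fixed-point approach to regret of \citet{gordon2008}.

\begin{algorithm}[t]
\caption{Price feedback with closures and back-off}\label{alg:learning}
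\small
\begin{algorithmic}[1]
\Require lottery $P_{\rho,\zeta}$, budget $\varepsilon$, number of epochs $M$
\State $\bar\lambda\gets RM^{1/4}$; $\eta\gets\bar\lambda/\sqrt M$; $\lambda_0\gets0$; $W_i(0),W_i(1)\gets1$ for all $i$
\For{$k=0,\ldots,M-1$}
\State Each agent's learner proposes a plan $b_i^k$, using the past in any way
\State The regulator draws $z\sim P_{\rho,\zeta}$ and shows $z_i$ to agent $i$
\For{each agent $i$, independently}
\State $p_{i,k}(a)\gets W_i(a)/(W_i(0)+W_i(1))$ for $a\in\{0,1\}$
\State Draw $g_i\geq0$ with $\Pr(g_i=j)=p_{i,k}(0)\,p_{i,k}(1)^j$; set $a_i\gets\min\{g_i,1\}$
\State Draw $\pi_i^k$ from $b_i^k([z_i-g_i]_+)$
\EndFor
\State Run one episode of $\bpi^k$, giving returns $\widehat J_{i,k}$ and depletion $\widehat C_k$
\State $\ell_{i,k}\gets(R-\widehat J_{i,k}+\lambda_k\widehat C_k)/(R+\bar\lambda)$ for all $i$
\State $W_i(a_i)\gets W_i(a_i)\exp\{-\ell_{i,k}/(p_{i,k}(a_i)\sqrt M)\}$ for all $i$
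\State $\lambda_{k+1}\gets\operatorname{clip}_{[0,\bar\lambda]}(\lambda_k+\eta(\widehat C_k-\varepsilon))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Feasibility without an oracle]\label{thm:learning}
Let $0<\zeta\leq\sigma$. Suppose that $\widehat J_{i,k}\in[0,R]$ and $\widehat C_k\in[0,1]$, with conditional means $J_i(\bpi^k)$ and $C(\bpi^k)$ given everything drawn before the episode. Let $x_i^k=\sum_{j\geq0}p_{i,k}(0)p_{i,k}(1)^jS^jb_i^k$ be the plan executed in Algorithm~\ref{alg:learning}. For arbitrary learners,
\begin{equation}\label{eq:learning-cost}
\E\Big[\frac1M\sum_{k<M}\widehat C_k\Big]\leq\varepsilon+\frac{A}{M^{1/4}}+\frac{4nw+1}{\sqrt M},
\end{equation}
and, for every agent $i$,
\begin{equation}\label{eq:learning-regret}
\E\Big[\frac1M\sum_{k<M}\big\{\mathcal L_i((b_i^k,\bx^k_{-i}),\lambda_k)-\mathcal L_i(\bx^k,\lambda_k)\big\}\Big]\leq\frac{4R}{M^{1/4}}.
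\end{equation}
\end{theorem}
\noindent Appendix~\ref{app:learning} gives the proof.

Inequality~\eqref{eq:learning-regret} says that an agent has vanishing regret for not having followed its own learner, with the prices and the other agents' plans held fixed. Neither bound depends on the numbers of states, actions, or policies. The proposals need not converge or approximate best responses.

\section{The Fishery and Other Monotone Commons}\label{sec:fishery}

The positive results above apply to the fishery with any policy classes containing abstention, including history-dependent policies. With two harvesters, any price above $(1+1/(2\rho))R/\varepsilon$ excludes all infeasible equilibria once $\zeta$ is small enough. Additional structure removes the dependence on $\rho$.

\subsection{Closures can vanish at a fixed price}

Call a commons \emph{monotone} if $C(\pi_i^\dagger,\bpi_{-i})\leq C(\bpi)$ for all $i$ and $\bpi$. Define the total unilateral saving
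\[
\psi(\bpi)=\sum_i\big[C(\bpi)-C(\pi_i^\dagger,\bpi_{-i})\big].
\]
This quantity may vanish at collapse. We need it to be bounded away from zero only on one band of depletion levels.

\begin{theorem}[A price independent of the closure rate]\label{thm:monotone}
Consider a monotone commons. Suppose that $C(\bpi^\dagger)\leq c_1<c_2\leq\varepsilon$ and that $\psi(\bpi)\geq\psi_0>0$ for every $\bpi\in\prod_i\mathcal P_i$ with $C(\bpi)\in[c_1,c_2]$. For every $\rho\in(0,1)$, there is a lottery with closure rate at most $\rho$ such that every Nash profile $\bx$ at a price
\begin{equation}\label{eq:monotone-price}
\lambda>n^2R\Big(\frac1{\psi_0}+\frac9{(c_2-c_1)^2}\Big)
\end{equation}
satisfies $C(\bx(z))<\varepsilon$ at every signal vector $z$ in its support. Suitable $c_1,c_2,\psi_0$ exist in every monotone commons with finite policy classes. The fishery~\eqref{eq:stock} with open-loop policies $\mathcal P_i=[0,1]^H$ also satisfies the hypotheses.
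\end{theorem}
\noindent Appendices~\ref{app:monotone} and~\ref{app:environment} give the proof.

The lottery is a chain of signals in the style of \citet{rubinstein1989}. Equilibrium depletion can rise only in small steps along the chain. To get from the closed end to an unsafe level, it would have to cross the band, where some agent prefers restraint.

\subsection{Scope and limits}

The guarantees concern expected depletion in the regulated game with reset episodes. They do not exclude collapse in an individual episode, and they give no lower bound on total harvest. Closures must be enforceable, and agents must be unable to share their signals before choosing policies. The constant $w$ is polynomial but large, and we report no experiments.

The lower bound is a worst case over games, for one shared price fixed before the signals are drawn. Its game is not the Gordon--Schaefer model, and its number of actions depends on $\rho$. We do not determine whether every fixed finite game admits a price independent of $\rho$. Feedback policies can violate monotonicity, since an opponent may take more when an agent abstains, so Theorem~\ref{thm:monotone} does not cover them in general.

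\section{Conclusion}

A shared price can fail because no agent is pivotal. With bounded payoffs and one known strictly feasible joint policy, rare closures and private signals remove this obstruction in every general-sum game. For margins below $1/2$, the worst-case price of doing so is asymptotically $(n-1)^2R/(n\rho\sigma)$, and neither knowledge of the game nor favorable equilibrium selection lowers it. The same certificate gives feasibility guarantees for Lagrangian oracle methods and for learners that only check whether backing off would pay.

\begin{thebibliography}{99}
\small
\bibitem[Altman and Shwartz(2000)]{altman2000} E. Altman and A. Shwartz. Constrained Markov games: Nash equilibria. In \emph{Advances in Dynamic Games and Applications}. Birkh\"auser, 2000.
\bibitem[Arrow and Debreu(1954)]{arrow1954} K. J. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22, 1954.
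\bibitem[Auer et~al.(2002)]{auer2002} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.
\bibitem[Becker(1968)]{becker1968} G. S. Becker. Crime and punishment: An economic approach. \emph{Journal of Political Economy}, 76, 1968.
\bibitem[Bernasconi et~al.(2025)]{bernasconi2025} M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. The complexity of correlated equilibria in generalized games. arXiv:2506.01899, 2025.
\bibitem[Boucheron et~al.(2013)]{boucheron2013} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Brooks and Du(2024)]{brooks2024} B. Brooks and S. Du. On the structure of informationally robust optimal mechanisms. \emph{Econometrica}, 92, 2024.
\bibitem[Carlsson and van Damme(1993)]{carlsson1993} H. Carlsson and E. van Damme. Global games and equilibrium selection. \emph{Econometrica}, 61, 1993.
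\bibitem[Das et~al.(2025)]{das2025} S. Das, S. Paternain, L. F. O. Chamon, and C. Eksin. The Lagrangian method for solving constrained Markov games. arXiv preprint, 2025.
\bibitem[Frankel et~al.(2003)]{frankel2003} D. M. Frankel, S. Morris, and A. Pauzner. Equilibrium selection in global games with strategic complementarities. \emph{Journal of Economic Theory}, 108, 2003.
\bibitem[Gordon et~al.(2008)]{gordon2008} G. J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. In \emph{ICML}, 2008.
\bibitem[Holmstr\"om(1982)]{holmstrom1982} B. Holmstr\"om. Moral hazard in teams. \emph{Bell Journal of Economics}, 13, 1982.
\bibitem[Jordan and Kamgarpour(2025)]{jordan2025} P. Jordan and M. Kamgarpour. Nash equilibria in games with playerwise concave coupling constraints: Existence and computation. arXiv:2509.14032, 2025.
\bibitem[Kajii and Morris(1997)]{kajii1997} A. Kajii and S. Morris. The robustness of equilibria to incomplete information. \emph{Econometrica}, 65, 1997.
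\bibitem[Morris et~al.(2024)]{morris2024} S. Morris, D. Oyama, and S. Takahashi. Implementation via information design in binary-action supermodular games. \emph{Econometrica}, 92, 2024.
\bibitem[Oyama and Takahashi(2020)]{oyama2020} D. Oyama and S. Takahashi. Generalized belief operator and robustness in binary-action supermodular games. \emph{Econometrica}, 88, 2020.
\bibitem[Rosen(1965)]{rosen1965} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33, 1965.
\bibitem[Rubinstein(1989)]{rubinstein1989} A. Rubinstein. The electronic mail game: Strategic behavior under ``almost common knowledge.'' \emph{American Economic Review}, 79, 1989.
\bibitem[Segerson(1988)]{segerson1988} K. Segerson. Uncertainty and incentives for nonpoint pollution control. \emph{Journal of Environmental Economics and Management}, 15, 1988.
\bibitem[Tupayachi et~al.(2026)]{tupayachi2026} J. Tupayachi, X. Li, and S. Das. Learning to harvest without collapse in a regenerative commons: A Lagrangian framework. arXiv:2609.36478, 2026.
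\bibitem[Ui(2001)]{ui2001} T. Ui. Robust equilibria of potential games. \emph{Econometrica}, 69, 2001.
\bibitem[Yedla et~al.(2014)]{yedla2014} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. \emph{IEEE Transactions on Information Theory}, 60, 2014. arXiv:1309.7910.
\end{thebibliography}

\appendix

\section{Complete proofs}

\subsection{Proof of Proposition~\ref{prop:certificate}}\label{app:certificate}

Let $Y=\tau\one-\xi-u\in\mathbb Z^n$, so that $z=[Y]_+$ coordinatewise. Write $\mathbf e_i$ for the $i$th unit vector and $\Delta_iF(y)=F(y-\mathbf e_i)-F(y)$. Put $\nu_j=\Pr(\tau=j)$. We have $w>1$ and $(1-1/w)^L\leq1/(N+1)$. Therefore
\begin{equation}\label{eq:nu}
\nu_1=\frac{1/w}{1-(1-1/w)^L}\leq\frac{1+1/N}{w},\qquad
\nu_{j+1}=\Big(1-\frac1w\Big)\nu_j\quad(1\leq j<L).
\end{equation}
Since $|Z|=(s+1)^n-s^n=\int_s^{s+1}ny^{n-1}\,dy$, we also have
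\begin{equation}\label{eq:count}
ns^{n-1}\leq|Z|\leq n(s+1)^{n-1},\qquad
(s+1)^{n-1}-s^{n-1}\leq\frac{n-1}{ns}|Z|.
\end{equation}

\begin{lemma}[Closure rate]\label{lem:closure}
$\Pr(\min_iz_i=0)\leq\rho$.
\end{lemma}
\begin{proof}
For $0\leq j\leq s$, exactly $(j+1)^n-j^n$ points of $Z$ have maximum at most $j$. Summing tail probabilities and using~\eqref{eq:count},
\[
\E\max_i\xi_i=s-\frac{s^n}{|Z|}=s+1-\frac{(s+1)^n}{|Z|}\leq\frac{n-1}{n}(s+1).
\]
A closure requires $\tau\leq\max_i\xi_i+m-1$, and $\Pr(\tau\leq j)\leq j\nu_1$ for all $j\geq0$. The closure rate is thus at most
\[
\nu_1\Big(\frac{n-1}{n}s+m\Big)
\leq\frac{1+1/N}{w}\cdot\frac{(n-1)s}{n}\Big(1+\frac2N\Big)
=\rho\,\frac{(1+1/N)(1+2/N)}{1+\zeta}.
\]
The numerator of the last fraction is at most $1+4/N\leq1+\zeta$.
\end{proof}

\begin{lemma}[Effect of one back-off]\label{lem:reward}
For every $F:\mathbb Z^n\to[0,1]$ and every $i$, we have $w\,|\E\Delta_iF(Y)|\leq A/n$.
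\end{lemma}
\begin{proof}
After conditioning on $u$ and translating $F$, it suffices to prove the bound for $Y'=\tau\one-\xi$. Because $\max_jY'_j=\tau$, the vector $Y'$ determines $(\tau,\xi)$. Its mass function is
\[
Q(y)=\frac{\nu_{\max y}}{|Z|}\quad\text{if }1\leq\max y\leq L\text{ and }\max y-\min y\leq s,
\]
and zero otherwise. A change of variables gives
\[
\E\Delta_iF(Y')=\sum_yF(y)\,[Q(y+\mathbf e_i)-Q(y)].
\]
Fix $y_{-i}$. As a function of $y_i$, $Q$ is supported on an interval and is nonincreasing there. Along this line, the positive and negative parts of the bracket each sum to $\max_{y_i}Q(y)$. Since $0\leq F\leq1$,
\[
|\E\Delta_iF(Y')|\leq\sum_{y_{-i}}\max_{y_i}Q(y).
\]
We count the lines that meet the support. For each $j\in\{1,\ldots,L\}$, there are $(s+1)^{n-1}-s^{n-1}$ such lines with $\max y_{-i}=j$, and $Q\leq\nu_j/|Z|$ on each. A line with $\max y_{-i}\leq0$ meets the support only if $y_{-i}\in\{1-s,\ldots,0\}^{n-1}$. There are $s^{n-1}$ of these, and $Q\leq\nu_1/|Z|$ on each. By~\eqref{eq:count},
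\[
|\E\Delta_iF(Y')|\leq\frac{n-1}{ns}+\frac{\nu_1}{n}.
\]
Finally, $w(n-1)/s=(1+\zeta)(n-1)^2/(n\rho)$ and $w\nu_1\leq1+\zeta$.
\end{proof}

\begin{lemma}[Sum of the back-offs]\label{lem:cost}
Let $F:\mathbb Z^n\to[0,1]$ equal a constant $F_0$ on $\{y:\max y\leq0\}$. Then
\[
w\sum_i\E\Delta_iF(Y)\leq F_0-\E F(Y)+\zeta.
\]
\end{lemma}
\begin{proof}
We first lower all coordinates together. Put $f(j)=\E F(j\one-\xi-u)$, so that $f\geq0$ and $f(0)=F_0$. By~\eqref{eq:nu},
\[
\E F(Y-\one)=\nu_1F_0+\sum_{j=1}^{L-1}\nu_{j+1}f(j)\leq\nu_1F_0+\Big(1-\frac1w\Big)\E F(Y).
\]
Hence
\begin{equation}\label{eq:joint}
w\,\E[F(Y-\one)-F(Y)]\leq F_0-\E F(Y)+\frac1N.
\end{equation}
We next compare this with the unilateral changes. With $\mathbf e_{<j}=\sum_{l<j}\mathbf e_l$, telescoping twice gives
\[
F(y-\one)-F(y)=\sum_i\Delta_iF(y-\mathbf e_{<i})
=\sum_i\Delta_iF(y)+\sum_{j<i}\Delta_j\Delta_iF(y-\mathbf e_{<j}).
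\]
Fix $j<i$, and condition on all variables other than $u_i$ and $u_j$. The average of $\Delta_j\Delta_iF(Y-\mathbf e_{<j})$ over these two variables telescopes to
\[
m^{-2}\big[F(y'-m\mathbf e_i-m\mathbf e_j)-F(y'-m\mathbf e_i)-F(y'-m\mathbf e_j)+F(y')\big],
\]
where $y'$ is fixed by the conditioning. This has absolute value at most $2/m^2$. Since $w\leq2Nm/\rho$, the expected sum of the $\binom n2$ mixed terms, multiplied by $w$, has absolute value at most
\[
\frac{wn^2}{m^2}\leq\frac{2Nn^2}{\rho m}\leq\frac2N.
\]
Combining this with~\eqref{eq:joint} and $3/N\leq\zeta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:certificate}]
Lemma~\ref{lem:closure} bounds the closure rate. Given $\bx$, define $F(y)=C(\bx([y]_+))$ and $F_i(y)=J_i(\bx([y]_+))/R$. These functions take values in $[0,1]$, and $F=C(\bpi^\dagger)$ when $\max y\leq0$. Since $[y_i-1]_+=[[y_i]_+-1]_+$, replacing $y$ by $y-\mathbf e_i$ has the same effect as replacing $x_i$ by $Sx_i$. Thus
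\[
\Gamma_i(\bx,\lambda)=R\,\E\Delta_iF_i(Y)-\lambda\,\E\Delta_iF(Y).
\]
Summing over $i$ and applying Lemmas~\ref{lem:reward} and~\ref{lem:cost} gives
\[
w\sum_i\Gamma_i(\bx,\lambda)\geq-AR+\lambda\big[C^P(\bx)-C(\bpi^\dagger)-\zeta\big].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

The lower bound rests on the following construction. Put $\beta=n/(2(n-1))\in(1/2,1]$.

\begin{lemma}[A race on a circle]\label{lem:race}
For every $\chi>0$ there are a number $h>0$, a finite cyclic group $G$ with generator $1$, and functions $f_1,\ldots,f_n,c:G^n\to[0,1]$ with $c(0)\leq\chi$ and the following properties. Write $\nabla_iF(a)=[F(a+\mathbf e_i)-F(a)]/h$. At every $a\in G^n$ and for every $I\subseteq\{1,\ldots,n\}$,
\begin{align}
\sum_{i=1}^n\nabla_if_i&\geq2(n-1)(1-c)-\chi,&\sum_{i=1}^n\nabla_ic&\leq\chi,\label{eq:race-all}\\
\sum_{i\in I}\nabla_if_i&\geq-\chi,&\sum_{i\in I}\nabla_ic&\leq\beta+\chi.\label{eq:race-some}
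\end{align}
\end{lemma}
\begin{proof}
We construct Lipschitz functions on a circle, smooth them, and restrict them to a grid.

Fix an integer $D\geq\max\{1,2n/\chi\}$ and let $\mathbb T=\mathbb R/4(D+1)\mathbb Z$. For $a\in\mathbb T^n$, let $\omega(a)$ be the length of a shortest arc containing $a_1,\ldots,a_n$. If $\omega(a)<2(D+1)$, this arc is unique. Near such a point, the coordinates lift to real numbers with $\omega=\max a-\min a$. Define
\[
\phi(\omega)=\begin{cases}2-\omega,&0\leq\omega\leq1,\\[2pt]
[1-(\omega-1)/D]_+/\omega,&\omega\geq1,\end{cases}
\qquad f_i^0=(a_i-\min a)\,\phi(\omega),\qquad c^0=\min\{1,\beta\omega\},
\]
with $f_i^0=0$ whenever $\omega\geq D+1$. These functions are Lipschitz on $\mathbb T^n$, and $0\leq f_i^0\leq\omega\phi(\omega)\leq1$. They are constant on $\{\omega>D+1\}$.

Consider a point with distinct coordinates, $\omega<D+1$, and $\omega\notin\{1,1/\beta\}$. The derivative $\partial_if_i^0$ is zero for the smallest coordinate, $\phi(\omega)$ for each of the $n-2$ intermediate coordinates, and $(\omega\phi)'$ for the largest. In particular, $\partial_if_i^0\geq-1/D$. If $\omega<1$, then
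\[
\sum_i\partial_if_i^0=(n-2)(2-\omega)+2-2\omega=2(n-1)-n\omega=2(n-1)(1-c^0).
\]
If $1<\omega<1/\beta$, then $\phi\geq1/\omega-1/D\geq2-\omega-1/D$ and $(\omega\phi)'=-1/D\geq2-2\omega-1/D$. The same calculation then gives a lower bound with a loss of at most $n/D$. If $\omega>1/\beta$, then $1-c^0=0$. Thus, almost everywhere on $\mathbb T^n$,
\begin{equation}\label{eq:continuous-f}
\sum_{i=1}^n\partial_if_i^0\geq2(n-1)(1-c^0)-\frac\chi2,\qquad
\sum_{i\in I}\partial_if_i^0\geq-\frac\chi2.
\end{equation}
At the points considered with $\omega<1/\beta$, the derivative $\partial_ic^0$ is $\beta$ for the largest coordinate, $-\beta$ for the smallest, and zero for the others. All derivatives of $c^0$ vanish when $\omega>1/\beta$. Thus, almost everywhere,
\begin{equation}\label{eq:continuous-c}
\sum_{i=1}^n\partial_ic^0=0,\qquad\sum_{i\in I}\partial_ic^0\leq\beta.
\end{equation}

Let $f_i$ and $c$ be the convolutions of $f_i^0$ and $c^0$ with one smooth probability density on $\mathbb T^n$. Since $c^0(0)=0$, a density supported close enough to the origin gives $c(0)\leq\chi$. Convolution preserves the range $[0,1]$ and commutes with differentiation of Lipschitz functions. Relations~\eqref{eq:continuous-f} and~\eqref{eq:continuous-c} are affine with constant coefficients, so $f_i$ and $c$ satisfy them everywhere.

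Finally, let $1/h$ be a positive integer and let $G$ be the subgroup of $\mathbb T$ generated by $h$, with $h$ as its generator. As $h\to0$, the difference quotients of the smooth functions $f_i$ and $c$ converge uniformly to their derivatives. Choosing $h$ so that each error is at most $\chi/(2n)$ proves~\eqref{eq:race-all} and~\eqref{eq:race-some}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
For part (a), combine~\eqref{eq:certificate} with~\eqref{eq:slater} to obtain
\begin{equation}\label{eq:drift}
\lambda[C^P(\bx)-\varepsilon]\leq AR-\lambda(\sigma-\zeta)+w\sum_i\Gamma_i(\bx,\lambda).
\end{equation}
Each $Sx_i$ is a plan, so $\Gamma_i\leq\delta$ at a $\delta$-Nash profile. If $\lambda\geq\Lambda_\delta$, the right-hand side is nonpositive and $\lambda>0$. Hence $C^P(\bx)\leq\varepsilon$.

For part (b), choose $\chi\in(0,1/2)$ with
\begin{equation}\label{eq:chi}
\chi\,(2+\Lambda/R)<\sigma\,(1-\Lambda/\lambda_-),
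\end{equation}
and apply Lemma~\ref{lem:race}. Put $v=2\sigma/(1-\rho)\leq1$ and define
\[
\mathcal P_i=G,\qquad J_i=Rf_i,\qquad C=vc,\qquad\bpi^\dagger=0,\qquad\varepsilon=vc(0)+\sigma.
\]
This is a commons with parameters $(n,R,\sigma)$, and $\varepsilon\leq\sigma+\chi<1$.

Fix a lottery $P$ with closure rate at most $\rho$, a price $\lambda\leq\Lambda$, and a Nash profile $\bx$. Let $a\in G^n$ be the random action profile and $I=\{i:z_i>0\}$ the random set of open agents. Agent $i$ can advance its action by one grid step whenever it is open. This change of plan is unprofitable. Summing the $n$ resulting inequalities and dividing by $h$ gives
\[
0\geq\E\sum_{i\in I}\big[R\,\nabla_if_i(a)-\lambda v\,\nabla_ic(a)\big].
\]
Let $O$ be the event that all agents are open. We apply~\eqref{eq:race-all} on $O$ and~\eqref{eq:race-some} on its complement:
\[
0\geq2(n-1)R\,\E[\one_O(1-c(a))]-\lambda v\beta\rho-(R+\lambda)\chi.
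\]
Since $\E[\one_O(1-c(a))]\geq1-\rho-\E c(a)$, it follows that
\[
C^P(\bx)=v\,\E c(a)\geq v(1-\rho)-\frac{\lambda v^2\beta\rho}{2(n-1)R}-\Big(1+\frac\lambda R\Big)\chi
=2\sigma-\sigma\frac{\lambda}{\lambda_-}-\Big(1+\frac\lambda R\Big)\chi.
\]
Subtracting $\varepsilon\leq\sigma+\chi$ and using~\eqref{eq:chi} gives $C^P(\bx)>\varepsilon$.

Letting $\zeta\downarrow0$ in part (a), with $\delta=0$, gives the upper bound in~\eqref{eq:law}. The regulated game in part (b) is finite, so it has a Nash profile under every lottery and at every price. No $\Lambda<\lambda_-$ therefore has the property defining $\lambda^\star$, which gives the lower bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}
\begin{proof}
For part (a), we follow the cooperative argument of \citet{tupayachi2026}, with Theorem~\ref{thm:law}(a) in place of team optimality. If $\lambda_k\geq\Lambda_\delta$, then $\bx^k$ is feasible and the price does not rise. Otherwise the price rises by at most $\eta$. Induction gives $\lambda_k\leq\Lambda_\delta+\eta$. Summing $\eta(C^P(\bx^k)-\varepsilon)\leq\lambda_{k+1}-\lambda_k$ over $k<M$ gives the feasibility bound.

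For part (b), let $(\bx,\lambda)$ be an equilibrium. If $C^P(\bx)>\varepsilon$, the price player chooses $\Lambda_0$, contradicting Theorem~\ref{thm:law}(a). If $C^P(\bx)<\varepsilon$, it chooses zero. Hence $\bx$ is feasible and $\lambda[C^P(\bx)-\varepsilon]=0$. For every feasible $(x_i',\bx_{-i})$,
\[
J_i^P(x_i',\bx_{-i})\leq\mathcal L_i((x_i',\bx_{-i}),\lambda)\leq\mathcal L_i(\bx,\lambda)=J_i^P(\bx).
\]
Against the fixed plans $\bx_{-i}$, a finite sequence of deviations has the same average reward and cost as its average plan. The inequality therefore covers sequences that are feasible only on average. With finite policy classes, the game is equivalent to the mixed extension of a finite game in which the price player has actions $0$ and $\Lambda_0$. Nash's theorem gives an equilibrium.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learning}}\label{app:learning}
\begin{proof}
Let $\mathcal F_k$ contain the past and the proposals for epoch $k$, but none of that epoch's other draws. Then $\lambda_k$, $p_{i,k}$, and $\bx^k$ are $\mathcal F_k$-measurable.

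Fix $i$ and write $p_k=p_{i,k}$. Conditional on $a_i=0$, the agent uses the plan $b_i^k$. Conditional on $a_i=1$, the variable $g_i-1$ has the unconditional distribution of $g_i$, so the agent uses $Sx_i^k$. In particular,
\begin{equation}\label{eq:fixed-point}
x_i^k=p_k(0)\,b_i^k+p_k(1)\,Sx_i^k.
\end{equation}
Set $\widehat\ell_k(a)=\ell_{i,k}\one\{a_i=a\}/p_k(a)$. Given $\mathcal F_k$, the draw $g_i$ is independent of the signals and of the other agents' draws. Therefore
\[
\E[\widehat\ell_k(a)\mid\mathcal F_k]=\frac{R+\lambda_k\varepsilon-\mathcal L_i((y^a,\bx^k_{-i}),\lambda_k)}{R+\bar\lambda},
\qquad y^0=b_i^k,\quad y^1=Sx_i^k.
\]
Since $\ell_{i,k}\in[0,1]$, we also have $\E[\sum_ap_k(a)\widehat\ell_k(a)^2\mid\mathcal F_k]\leq2$.

Apply $e^{-y}\leq1-y+y^2/2$ for $y\geq0$, and then $\ln(1+y)\leq y$, to the successive ratios of $W_i(0)+W_i(1)$. This gives the usual exponential-weights inequality: for each $a^*\in\{0,1\}$,
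\[
\sum_{k<M}\Big[\sum_ap_k(a)\widehat\ell_k(a)-\widehat\ell_k(a^*)\Big]
\leq\sqrt M\ln2+\frac1{2\sqrt M}\sum_{k<M}\sum_ap_k(a)\widehat\ell_k(a)^2.
\]
The right-hand side has expectation at most $2\sqrt M$. We take expectations and use~\eqref{eq:fixed-point}, linearity of $\mathcal L_i$ in agent $i$'s plan, and $R\leq\bar\lambda$. The choice $a^*=0$ gives~\eqref{eq:learning-regret}. The choice $a^*=1$ gives
\begin{equation}\label{eq:backoff-regret}
\E\sum_{k<M}\Gamma_i(\bx^k,\lambda_k)\leq4\bar\lambda\sqrt M.
\end{equation}

Clipping does not increase the distance to $\bar\lambda$, and $|\widehat C_k-\varepsilon|\leq1$. Hence
\[
(\bar\lambda-\lambda_{k+1})^2\leq(\bar\lambda-\lambda_k)^2-2\eta(\bar\lambda-\lambda_k)(\widehat C_k-\varepsilon)+\eta^2.
\]
Summing and substituting $\eta=\bar\lambda/\sqrt M$ yields
\[
\bar\lambda\sum_{k<M}(\widehat C_k-\varepsilon)\leq\sum_{k<M}\lambda_k(\widehat C_k-\varepsilon)+\bar\lambda\sqrt M.
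\]
We have $\E[\widehat C_k\mid\mathcal F_k]=C^P(\bx^k)$. By~\eqref{eq:drift},~\eqref{eq:backoff-regret}, and $\zeta\leq\sigma$, the sum on the right has expectation at most $MAR+4nw\bar\lambda\sqrt M$. Dividing by $\bar\lambda M$ proves~\eqref{eq:learning-cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}\label{app:monotone}

We use the Efron--Stein inequality in the following form~\citep[Theorem~3.1]{boucheron2013}. If $X$ is a bounded function of $n$ independent random variables, and $X_i$ is any bounded function of all of them except the $i$th, then $\operatorname{Var}X\leq\sum_i\E(X-X_i)^2$.

\begin{proof}
Let $T=\lceil n/\rho\rceil$. Draw $j$ uniformly from $\{0,\ldots,T-1\}$ and send $z_i(j)=\lfloor(j+i-1)/n\rfloor$. A closure occurs exactly when $j<n$, so the closure rate is $n/T\leq\rho$. All signals are zero at $j=0$, and exactly one signal changes from $j$ to $j+1$. An agent receives any given signal for at most $n$ values of $j$.

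Let $\bx$ be Nash at price $\lambda$, and write $\bmu^j=\bx(z(j))$. Put $\theta=nR/\lambda$ and $d=(c_2-c_1)/3$. Condition~\eqref{eq:monotone-price} states that
\begin{equation}\label{eq:theta}
n\theta\Big(\frac1{\psi_0}+\frac1{d^2}\Big)<1,
\end{equation}
and in particular $\theta<d$.

Agent $i$ can switch to $\pi_i^\dagger$ at one signal. Summed over the values of $j$ that produce this signal, its reward falls by at most $nR$. Its depletion savings therefore sum to at most $\theta$. Each saving is nonnegative by monotonicity, so
\[
0\leq C(\bmu^j)-C(\pi_i^\dagger,\bmu^j_{-i})\leq\theta\qquad\text{for all }i,j.
\]
This has two consequences. First, $\E_{\bpi\sim\bmu^j}\psi(\bpi)\leq n\theta$. Second, if it is agent $i$ whose signal changes from $j$ to $j+1$, then
\[
C(\bmu^{j+1})\leq C(\pi_i^\dagger,\bmu^j_{-i})+\theta\leq C(\bmu^j)+\theta.
\]

Suppose that $C(\bmu^j)\geq c_1+d$ for some $j$, and take the first such index. Since $C(\bmu^0)\leq c_1$ and $\theta<d$, we have $C(\bmu^j)\in[c_1+d,c_2-d]$. Draw $\bpi$ from the product distribution $\bmu^j$, and set $X=C(\bpi)$ and $X_i=C(\pi_i^\dagger,\bpi_{-i})$. Because $0\leq X-X_i\leq1$, the Efron--Stein inequality gives $\operatorname{Var}X\leq\E\psi(\bpi)\leq n\theta$. The inequalities of Markov and Chebyshev now give
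\[
\Pr(X\in[c_1,c_2])\leq\frac{n\theta}{\psi_0},\qquad
\Pr(X\notin[c_1,c_2])\leq\frac{n\theta}{d^2}.
\]
These probabilities sum to one, contradicting~\eqref{eq:theta}. Hence $C(\bmu^j)<c_1+d<\varepsilon$ for every $j$.

With finite policy classes, $C$ takes finitely many values on $\prod_i\mathcal P_i$. Some interval $[c_1,c_2]\subset(C(\bpi^\dagger),\varepsilon)$ avoids them all, and the band condition then holds for any $\psi_0>0$. Lemma~\ref{lem:fishery} treats the fishery.
\end{proof}

\section{Verification for the Gordon--Schaefer model}\label{app:environment}

\begin{lemma}[Open-loop harvesting]\label{lem:fishery}
Consider~\eqref{eq:stock} with $q>0$, $0\leq r\leq1$, $\mathcal P_i=[0,1]^H$, and $\pi_i^\dagger=0$. The commons is monotone. For every $\varepsilon\in(0,1)$, the function $\psi$ is bounded below by a positive constant on $\{\bpi:\varepsilon/2\leq C(\bpi)\leq\varepsilon\}$.
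\end{lemma}
\begin{proof}
The growth map $y\mapsto y+ry(1-y/K)$ is strictly increasing on $[0,K]$ and fixes both endpoints. Hence $B_{t+1}$ is nondecreasing in $B_t$ and nonincreasing in each effort. Open-loop efforts do not react to the stock. By induction, removing one agent's effort cannot lower the stock at any time, which proves monotonicity.

Suppose that $0<C(\bpi)<1$. Since $B_H<K$, some effort $e_{i,t}$ is positive. Since $B_H>0$, the stock and the unharvested fraction are positive at every step. Removing agent $i$'s effort thus strictly raises $B_{t+1}$, and the strict inequality persists until time $H$. So $\psi(\bpi)>0$. The functions $C$ and $\psi$ are continuous on $[0,1]^{nH}$, and the stated set is compact, which gives the positive lower bound.
\end{proof}

\end{document}
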